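# How Many Tests Does a Causal Model with Hidden Variables Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden variables is usually tested through a list of conditional independencies (CIs) that implies all the other CIs of the graph. The known general lists can be exponentially long. We determine, for every graph on $n$ variables, how long such a list must be, up to a factor $n$. We introduce the *essential Markov property*, an explicit list that is equivalent to the global Markov property for positive distributions. No other list is shorter by more than a factor $n$, and no adaptive randomized tester saves more than a factor $3n$. In particular, no Markov property has polynomial size on all graphs. We prove a corresponding theorem, with a factor $3n^2$, for all equality constraints of discrete models, including Verma constraints. The essential CIs can be extracted from the c-component local Markov property in polynomial time per candidate. Unless P = NP, no algorithm finds a sufficient list in time polynomial in $n$ and the optimal length.

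## 1 Introduction

A causal graph is a hypothesis, and it should be checked before it is used to compute effects. When all variables are observed, one CI test per variable checks everything the graph says about their distribution.

Hidden variables make this harder. The ordered local Markov property of Richardson (2003) still implies every CI of the graph. Jeong, Ejaz, Tian and Bareinboim (2024) recast it as the c-component local Markov property (C-LMP) and list its statements with polynomial delay. However, the list can have $\Omega(2^n)$ entries. They observe that no property of polynomial size is known in general, and they leave aside the further equality constraints of Verma and Pearl (1990).

This leaves a basic question: *how many tests does a given graph need, and which are they?*

**Summary of contributions.** We answer this question for positive distributions, with no faithfulness, composition or parametric assumption.

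1. We define the essential Markov property (EMP) and prove that it is equivalent to the global Markov property (Thm. 1). On every graph it is optimal up to a factor $O(n)$, and it identifies exactly which statements of C-LMP are redundant (Thm. 2).
2. We show that the worst-case number of CI tests lies between $1.44^n$ and $1.62^n$ for large $n$ (Thm. 3). The lower bound also applies without positivity, so there is no polynomial-size Markov property.
3. We construct a list for the nested Markov model, which includes all Verma constraints. On every graph it is optimal up to a factor $O(n^2)$ (Thm. 4).
4. We give a pruning algorithm that finds these lists (Prop. 2), and show that their length is NP-hard to approximate (Thm. 5).

Previous work is discussed in Appendix A. Proofs are in Appendix B.

## 2 Preliminaries

**Causal graphs.** $G$ is an acyclic graph with directed and bidirected edges on a set $V$ of $n$ variables. The sets $\mathrm{Pa}(W)$, $\mathrm{An}(W)$ and $\mathrm{De}(W)$ of parents, ancestors and descendants all include $W$. The set of children of $v$ is $\mathrm{Ch}(v)$. We write $W+v$ and $W-v$ for adding and deleting an element.

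A set $R$ is *ancestral* if $R=\mathrm{An}(R)$. It is *connected* if the bidirected edges of the induced subgraph $G_R$ connect it. The maximal connected subsets of $R$ are its *c-components*. A *sink* of $R$ is an element with no child in $R$.

We fix a topological order. $V_X$ denotes $X$ together with the earlier variables. For a connected set $C$ with last element $X$, the boundary $\partial C$ consists of the elements of $V_X\setminus C$ that have a bidirected edge to $C$.

**Cores and blankets.** Let $W$ be a nonempty set with last element $X$. Its *core* $c(W)$ is the c-component of $X$ in $\mathrm{An}(W)$. Its *blanket* is $\mathrm{bl}(W)=\mathrm{Pa}(c(W))$.

Cores are the ancestral c-components of Jeong et al. No ancestral set with core $C$ meets $\partial C$. Hence the union $S(C)$ of these sets also has core $C$, and it contains every set with core $C$.

**Markov properties.** The *support* of a CI $A\perp B\mid Z$ is $A\cup B\cup Z$. A distribution satisfies the *global Markov property* (GMP) if every d-separation of $G$ is a CI. The *augmented graph* of an ancestral set $T$ joins two vertices when both lie in $\mathrm{Pa}(D)$ for some c-component $D$ of $T$.

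**Fact 1** (Richardson 2003).

(a) $Z$ d-separates $A$ and $B$ if and only if it separates them in the augmented graph of $\mathrm{An}(A\cup B\cup Z)$.

(b) GMP holds if and only if every nonempty ancestral set $T$, with last element $X$, satisfies
$$X\perp T\setminus \mathrm{bl}(T)\ \big|\ \mathrm{bl}(T)-X. \tag{1}$$

C-LMP consists of the statements (1) for the sets $T=S(C)$.

**Lists and testers.** A distribution is *positive* if it has a strictly positive density with respect to a product measure. A list of d-separations is *complete* if every positive distribution that satisfies it also satisfies GMP.

A *CI tester* knows $G$ and asks an oracle whether CIs of its choice hold in $P$. It may be adaptive and randomized, and it may ask about CIs that $G$ does not imply. For every positive $P$ on finite domains, it must decide correctly with probability at least $2/3$ whether $P$ satisfies GMP.

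## 3 The Essential Markov Property

### 3.1 Violations That Are Hard to Detect

Let all variables take values $\pm1$. For a nonempty set $W$, define the *parity distribution*
$$P_W(x)=2^{-n}\Big(1+\tfrac12\prod_{w\in W}x_w\Big).$$
Every margin that omits an element of $W$ is uniform. Therefore $P_W$ violates $A\perp B\mid Z$ exactly when $W$ lies in the support and meets both $A$ and $B$.

**Definition 1 (Covering).** A nonempty set $W$ is *constrained* if $W\not\subseteq\mathrm{bl}(W)$. A set $U$ *covers* $W$ if they have the same last element, $W\subseteq U$, and $W\not\subseteq\mathrm{bl}(U)$.

Thus $P_W$ violates (1) exactly when $T$ covers $W$. A complete list must detect the parity distribution of every constrained set. We will show that this one requirement determines the number of tests.

### 3.2 Essential Sets

**Definition 2 (Tight and Essential Sets).** A constrained set $W$ is *tight* if $c(W)\subseteq W$ and every set that covers $W$ has core $c(W)$. It is *essential* if it is maximal among the tight sets with its core. Let $e(G)$ be the number of essential sets for the fixed order.

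**Lemma 1 (Covering and Packing).**

(a) A constrained set $W\supseteq c(W)$ is tight if and only if $W\subseteq\mathrm{bl}(W+v)$ for all $v\in\partial c(W)$. Every essential set contains its blanket.

(b) Every constrained set is covered by an essential set.

(c) No set covers two different essential sets.

So $e(G)$ is exactly the least number of sets needed to cover all constrained sets. Since $S(C)$ covers every constrained set with core $C$, each core has at most one essential set.

**Definition 3 (The Essential Markov Property).** A distribution satisfies EMP if every essential set $E$, with last element $X$, satisfies
$$X\perp E\setminus\mathrm{bl}(E)\ \big|\ \mathrm{bl}(E)-X.$$

**Example 1.** Let $Z_i\to Y_i$ for $i\le k$, and let the $Y_i$ form a bidirected clique. Use the order $Z_1,\dots,Z_k,Y_1,\dots,Y_k$. C-LMP has $2^k+k-3$ non-vacuous statements.

For $X=Y_j$, the core $\{Y_1,\dots,Y_j\}$ has an essential set when $j<k$. So does each core obtained by omitting a single earlier $Y_i$, and that set tests $Y_j$ against $Z_i$ alone. By Lemma 1(a), no other core of $Y_j$ has a tight set. Adding the $k-1$ statements among the $Z_i$ gives $e(G)=\binom k2+2(k-1)$. For $k=20$ this is 228 tests instead of 1,048,593. ∎

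**Theorem 1 (Equivalence of EMP and GMP).** A positive distribution satisfies EMP if and only if it satisfies GMP.

### 3.3 Optimality of EMP

**Theorem 2 (Optimality on Every Graph).** For every graph and topological order:

(a) Every complete list has at least $e(G)/n$ statements.

(b) Give each CI a nonnegative cost that is a nondecreasing function of its support. The total cost of EMP is at most $n$ times that of any complete list. Its most expensive statement costs no more than the most expensive statement of that list.

(c) Every CI tester makes at least $e(G)/(3n)$ queries in expectation on some positive distribution satisfying GMP.

(d) A sublist of C-LMP is complete if and only if it contains the statement for $c(E)$ for every essential set $E$.

Part (b) shows that EMP does not shorten the list by using larger tests. Part (a) also shows that the choice of order changes $e(G)$ by at most a factor $n$.

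A *minimal separator* of an undirected graph is a set whose deletion leaves at least two components that are each adjacent to every vertex of the set.

**Theorem 3 (Number of Tests).** Let $\tau=(1+\sqrt5)/2$.

(a) Every graph has $e(G)\le n^2\tau^n$.

(b) For $n=3k+2$, some graph has $e(G)\ge3^k$. Hence no Markov property has polynomial size on all graphs.

(c) If every c-component is a bidirected clique, then $e(G)\le\binom n2$.

(d) If $G$ has only bidirected edges and has $s$ minimal separators, then $s\le e(G)\le ns$.

### 3.4 Distributions with Zeros

The lower bounds above remain valid when zeros are allowed. The upper bounds can fail by an exponential factor.

**Proposition 1 (The Role of Positivity).** Suppose lists must imply GMP for all distributions on finite domains.

(a) C-LMP has a unique smallest sufficient sublist. It is at most $n$ times as long as any sufficient list of d-separations.

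(b) For $n=2k+1$, some graph whose c-components are cliques needs at least $2^k-1$ statements.

We do not have a graphical description of the sublist in (a).

## 4 Testing All Equality Constraints

In this section, distributions are positive and domains are finite.

### 4.1 The Nested Markov Model

A *kernel* on $R$ is a positive function $q$ of all variables that sums to one over $R$. Its conditional distributions may also depend on $V\setminus R$. Starting from the kernel $P$ on $V$, we allow two operations. Each gives a kernel on $R-v$.

- **Summing.** If $v$ is a sink of $R$, replace $q$ by $\sum_v q$.
- **Fixing.** Let $D$ be the c-component of $v$ in $R$. If no proper descendant of $v$ in $G_R$ lies in $D$, divide $q$ by $q\big(v\mid(\mathrm{Pa}(D)\cap R)-v\big)$.

The sets $R$ that arise are *reachable*. Following Richardson, Evans, Robins and Shpitser (2023), $P$ is *nested Markov* if there are kernels $q_D$ on $D$, each depending only on $\mathrm{Pa}(D)$, such that every sequence of fixings that ends at $R$ yields
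$$q_R=\prod_{D\text{ a c-component of }R}q_D. \tag{2}$$
For such $P$, fixing a sink is the same as summing it. The nested model captures all equality constraints of the hidden variable model (Evans 2018).

A *generalized CI* consists of a sequence of operations ending at a kernel $q$ on $R$, and disjoint sets $A,B,Z$ with $\emptyset\ne A\subseteq R$ and $V\setminus R\subseteq B\cup Z$. It asserts that $q(A\mid(B\cup Z)\cap R)$ depends only on $A\cup Z$. It is *sound* if every nested Markov distribution satisfies it. Ordinary CIs and Verma constraints both have this form.

### 4.2 Essential Constraints

Only the notion of core has to change.

**Definition 4 (Nested Core).** Let $W$ have last element $X$. Its *nested core* is the largest connected set that contains $X$ and has all its sinks in $W$.

Such sets are closed under union, so there is a largest one. In this section, $c$, $\mathrm{bl}$ and Definitions 1 and 2 refer to the nested core. Lemma 1 remains true, although a core may now have several essential sets. Let $e^*(G)$ be the number of essential sets.

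A *route* for $X$ is a sequence $C_0\supset\dots\supset C_k$ with the following properties. $C_0$ is the c-component of $X$ in $V_X$. Each $C_{i+1}$ is the c-component of $X$ in $C_i-v_i$, for a chosen sink $v_i\ne X$ of $C_i$. The route *avoids* $W$ if no $v_i$ lies in $W$.

**Lemma 2 (Routes).** Let $W$ have last element $X$. Every set on a route that avoids $W$ contains $c(W)$. Such a route can be continued, still avoiding $W$, until it ends at $c(W)$.

A route prescribes a sequence of operations. First sum out the variables after $X$. Then alternate between two steps: fix everything outside the current c-component of $X$, in reverse order, and sum out the next $v_i$. The result is a kernel on $C_k$.

**Definition 5 (Essential Constraints).** For each essential set $E$, choose one route that avoids $E$ and ends at $c(E)$. The *essential constraint* of $E$ says that, in the resulting kernel, the conditional distribution of $X$ given all other variables depends only on $\mathrm{bl}(E)$.

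**Example 2.** Take $1\to2\to3\to4$ with $2\leftrightarrow4$. The essential sets are $\{1,2,3\}$ and $\{1,3,4\}$, with nested cores $\{3\}$ and $\{4\}$. The first gives $3\perp1\mid2$. The second says that $\sum_{x_2}P(x_2\mid x_1)P(x_4\mid x_1,x_2,x_3)$ does not depend on $x_1$, which is the Verma constraint. ∎

**Theorem 4 (Optimal Testing of Equality Constraints).** For every graph and topological order:

(a) $P$ is nested Markov if and only if it satisfies the $e^*(G)$ essential constraints.

(b) Every list of generalized CIs that defines the nested model has at least $e^*(G)/n^2$ members.

(c) Every adaptive randomized tester that decides the nested Markov property from generalized CI queries, with error at most $1/3$, makes at least $e^*(G)/(3n^2)$ queries in expectation on some distribution in the model.

The two cores agree when there are no directed edges. The graph in Theorem 3(b) has none, so it also needs exponentially many generalized CIs.

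## 5 Listing the Tests

The following procedure works with either notion of core.

> **Prune**$(C,U)$. Input: a set $U\supseteq\mathrm{Pa}(C)$ with core $C$.
> 1. Set $W\leftarrow U$.
> 2. While some $v\in\partial C$ has $W\not\subseteq\mathrm{bl}(W+v)$, set $W\leftarrow W\cap\mathrm{bl}(W+v)$.
> 3. Return $W$ if $W\ne\mathrm{Pa}(C)$. Otherwise return nothing.

**Proposition 2 (Correctness of Prune).** For the ordinary core, Prune$(C,S(C))$ returns the essential set with core $C$ if there is one, and nothing otherwise. It takes $O(n^2(n+m))$ time on a graph with $m$ edges. The nested essential sets can be listed in time polynomial in $n$ and the number of sets that occur on routes.

The first bound equals the delay bound of the ListCI algorithm of Jeong et al. So C-LMP can be reduced to EMP while it is being listed, before any data are examined. Many candidates may be discarded along the way. In the worst case, no method avoids a large overhead.

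**Theorem 5 (Hardness).** It is NP-hard to distinguish graphs with $e(G)\le3n^2$ from graphs with $e(G)\ge2^{\sqrt n/4}$, even when the bidirected edges form a forest. Hence, unless P = NP, no algorithm outputs a complete list in time polynomial in $n$ and the length of the shortest one.

## 6 Conclusions

For positive distributions, one combinatorial count determines how many tests a causal graph needs, up to a small polynomial factor. Applied to two notions of core, the same definition gives near-optimal lists for CIs and for all equality constraints. These results treat each test as exact. The finite-sample behavior of the lists remains to be studied, as does a graphical criterion for distributions with zeros.

## Appendix A. Previous Work

**Shorter Markov properties.** Polynomial lists are known when the distribution satisfies the composition axiom, under further conditions (Kang and Tian 2009; Lauritzen and Sadeghi 2018). The closest work without composition is the refined Markov property of Hu and Evans (2022), which shortens Richardson's list. Andrews et al. (2022) give a related factorization. For Verma constraints, sufficient lists come from Tian and Pearl (2002) and from the local nested property of Richardson et al. (2023). Our routes are essentially the transitions between intrinsic sets used in the latter. To our knowledge, none of these lists has been shown to be near-optimal for every graph.

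**Lower bounds.** Zhang, Shiragur and Uhler (2024) prove instance-wise query bounds for a different problem: testing the equivalence class of a fully observed DAG under faithfulness.

**Borrowed ideas.** Our unconstrained sets are the known parameterizing sets (Evans and Richardson 2013; Hu and Evans 2020; Evans 2018 for the nested case). Evans (2018) also studies perturbations of the uniform distribution along these sets. Example 1 parallels the reduction of no-signalling conditions in Barrett et al. (2005). The golden-ratio count comes from Fomin and Villanger (2012), and the graph in Theorem 3(b) is a standard example with many minimal separators. The encoding of satisfiability in Theorem 5 is in the style of Gurvich and Khachiyan (1999).

## Appendix B. Proofs

### B.1 Section 3 Proofs

Both cores are connected subsets of $V_X$ that contain $X$. Among sets with last element $X$, both satisfy:

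- **(C1)** If $W\subseteq U$, then $c(W)\subseteq c(U)$.
- **(C2)** Every connected subset of $W$ that contains $X$ lies in $c(W)$.
- **(C3)** $c(W\cup\mathrm{bl}(W))=c(W)$.

Only (C3) for the nested core needs an argument. Let $R=c(W\cup\mathrm{bl}(W))$, so $R\supseteq c(W)$. A sink of $R$ that lies in $\mathrm{bl}(W)$ must be a sink of $c(W)$, so it lies in $W$. Thus all sinks of $R$ lie in $W$, and $R\subseteq c(W)$.

**Proof of Lemma 1, for both cores.**

(a) Let $C=c(W)$. If $v\in\partial C$ and $W\not\subseteq\mathrm{bl}(W+v)$, then $W+v$ covers $W$. Its core contains $v$ by (C2), so $W$ is not tight.

Conversely, suppose $U$ covers $W$ and $c(U)\supsetneq C$. Then $c(U)$ contains some $v\in\partial C$. By (C1) and (C3), $\mathrm{bl}(W+v)\subseteq\mathrm{bl}(U)$, so $W\not\subseteq\mathrm{bl}(W+v)$.

If $W$ is tight, then $W\cup\mathrm{Pa}(C)$ has core $C$, and any set covering it also covers $W$. So it is tight too, and essential sets contain their blankets.

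(b) A constrained set $W$ covers itself. Choose a set $U$ covering $W$ whose core $C$ is maximal. By (C1)–(C3), $W\cup C$ has core $C$, and it is constrained. A set covering $W\cup C$ has a core containing $C$, so it covers $W$. By maximality its core is $C$. Thus $W\cup C$ is tight. An essential set with core $C$ that contains it covers $W$.

(c) Suppose $U$ covers essential sets $E$ and $E'$. Both have core $c(U)$, and so does $E\cup E'$ by (C1). A set covering $E\cup E'$ covers $E$ or $E'$, so it has this core as well. Hence $E\cup E'$ is tight, and maximality gives $E=E'$. ∎

**Proof of Theorem 1.** GMP implies EMP by (1) with $T=\mathrm{An}(E)$.

For the converse, we prove (1) by induction on the last element $X$. By Fact 1(b), the margin on $V_X-X$ satisfies GMP.

For $T\ni X$, let $\varphi_T$ be the conditional density of $X$ given $T-X$. Equalities between densities are meant almost everywhere. By positivity and Fubini's theorem, each $\varphi_T$ depends on a unique smallest set of variables. Statement (1) says that this set lies in $\mathrm{bl}(T)$.

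We now use downward induction on the core $C$. Assume (1) for all ancestral sets with last element $X$ whose core strictly contains $C$. It suffices to prove (1) for $S=S(C)$. Let $W$ consist of $C$ and the variables on which $\varphi_S$ depends. Then $c(W)=C$. Averaging over variables on which $\varphi_S$ does not depend gives
$$\varphi_T=\varphi_S\qquad\text{whenever }W\subseteq T\subseteq S. \tag{3}$$

Suppose that $W$ is constrained. We show that it is tight. Take $v\in\partial C$. Pass from $\mathrm{An}(W)$ to $\mathrm{An}(W+v)$ by adding vertices in topological order. The core starts at $C$ and ends strictly larger. Let $T$ be the last set with core $C$, and let $T+u$ be the next set. Then $u$ is a sink of $T+u$, it lies in $c(T+u)$, and
$$\varphi_T=\int\varphi_{T+u}\;p(u\mid T-X)\,du.$$

The first factor depends only on $\mathrm{bl}(T+u)$, by the induction on cores. By GMP on $V_X-X$, the second depends only on $\mathrm{Pa}(K)$, where $K$ is the c-component of $u$ in $T+u-X$. Since $K\subseteq c(T+u)$, the function $\varphi_T$ depends only on $\mathrm{bl}(T+u)\subseteq\mathrm{bl}(W+v)$. By (3), $W\subseteq\mathrm{bl}(W+v)$. So $W$ is tight by Lemma 1(a).

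Let $E\supseteq W$ be essential with core $C$. Then $E\subseteq S$, so $\varphi_E=\varphi_S$ by (3). By EMP, this function depends only on $\mathrm{Pa}(C)$. This contradicts the assumption that $W$ is constrained. ∎

**Proof of Theorem 2.** For an essential set $E$, the distribution $P_E$ violates the EMP statement of $E$, and hence GMP.

We claim that a d-separation is violated by at most $n$ of these distributions. Let $A\perp B\mid Z$ be a d-separation with support $T$. Suppose $P_E$ violates it, and let $X$ be the last element of $E$. Then $E\subseteq U:=T\cap V_X$, and $E$ meets both $A$ and $B$. The set $\mathrm{bl}(U)$ is a clique in the augmented graph of $\mathrm{An}(T)$, so Fact 1(a) gives $E\not\subseteq\mathrm{bl}(U)$. Thus $U$ covers $E$. By Lemma 1(c), there is at most one such $E$ for each $X$.

(a), (b) Given a complete list, assign to each $E$ a statement that $P_E$ violates. The support of this statement contains $E$, and no statement is assigned more than $n$ times. Both parts follow.

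(c) Write $P\otimes P'$ for the distribution in which each variable is a pair, with the first coordinates drawn from $P$ and the second drawn independently from $P'$. A CI holds in $P\otimes P'$ exactly when it holds in both factors.

There is a positive distribution $P_0$ on finite domains whose CIs are exactly the d-separations of $G$. This follows from Meek (1995), applied to the DAG with one hidden parent for each bidirected edge. Let $Q$ be uniform on $\{\pm1\}^V$. Then $P_0\otimes Q$ satisfies GMP and $P_0\otimes P_E$ does not. The oracle answers for these two inputs differ only on d-separations that $P_E$ violates.

The two acceptance probabilities differ by at least $1/3$. So on input $P_0\otimes Q$, the tester asks such a query with probability at least $1/3$. Summing over $E$ and using the claim gives the bound.

(d) The C-LMP statement for $c(E)$ implies the EMP statement for $E$, so the condition is sufficient. Conversely, $P_E$ violates the C-LMP statement for $C$ only if $S(C)$ covers $E$. Tightness then forces $C=c(E)$. ∎

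**Proof of Theorem 3.** Let $E$ be essential, with core $C$ and last element $X$. Choose $Y\in E\setminus\mathrm{Pa}(C)$ and put $S=S(C)$. Call $v\in V_X\setminus S$ *addable* if $S+v$ is ancestral. Every vertex of $V_X\setminus S$ descends from an addable vertex. By maximality of $S$, an addable $v$ lies in $\partial C$. So $Y\in\mathrm{bl}(S+v)$ by Lemma 1(a).

(a) Let $H$ be the undirected graph on $V_X$ formed by the bidirected edges and the edges from $Y$ to its children. For ancestral $T$ with $\{X,Y\}\subseteq T\subseteq V_X$, we have $Y\in\mathrm{bl}(T)$ exactly when $H_T$ connects $X$ and $Y$.

Hence $X$ and $Y$ lie in different components of $H_S$, and every addable vertex is adjacent to both. Let $K$ be the smaller of these two components, and let $N(K)$ be its set of neighbors in $H$. Then $S=V_X\setminus\mathrm{De}(N(K))$, so $(X,Y,K)$ determines $E$. Also $2|K|+|N(K)|\le n$.

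Keep each vertex of $H$ independently with probability $\tau^{-2}=1-\tau^{-1}$. Then $K$ is a component of the kept graph with probability $\tau^{-2|K|-|N(K)|}\ge\tau^{-n}$. These events are disjoint for different sets containing a given vertex. So each pair $X,Y$ has at most $2\tau^n$ possible sets $K$.

(b) Join two vertices $X,Y$ by $k$ disjoint bidirected paths with three interior vertices each, and order $X$ last. Delete one interior vertex from each path. The remaining set is disconnected, and restoring any deleted vertex connects it. So it is tight. The $3^k$ choices have different cores. Now apply Theorem 2(a).

(c) Let $K$ be the c-component of $X$ in $V_X$. An addable $v$ lies in $K$ and has $c(S+v)=C+v$. So $v$ is a child of $Y$. Also, $S$ contains no child of $Y$ in $K$. Thus $S=V_X\setminus\mathrm{De}(K\cap\mathrm{Ch}(Y))$, and the pair $X,Y$ determines $E$.

(d) Take a minimal separator and two components adjacent to all of its vertices. Their union is tight, and its core is one of the two components. The separator is the neighborhood of that component in $G$. Hence $s\le e(G)$.

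Conversely, by Lemma 1(a), each component of $E\setminus C$ is adjacent to all of $\partial C$. So $\partial C$ is a minimal separator of $G_{V_X}$, and together with $X$ it determines $C$. An induced subgraph has at most $s$ minimal separators: when a vertex $a$ is added, each minimal separator $T$ gives a minimal separator $T$ or $T+a$ (Bouchitté and Todinca 2002). Hence $e(G)\le ns$. ∎

**Proof of Proposition 1.**

(a) Call a core $C$ with last element $X$ *necessary* if some distribution on $V_X$ has three properties:

- its margin on $V_X-X$ satisfies GMP;
- it violates the C-LMP statement for $C$;
- it satisfies the statements for all cores in $V_X$ that strictly contain $C$.

The statements for necessary cores imply C-LMP, by induction on $X$ and downward induction on $C$.

For a necessary $C$, modify such a distribution as follows. Identify the domain of $X$ with a cyclic group. Give each $w\in C-X$ an extra coordinate $r_w$, independent and uniform on this group. Replace $X$ by $X+\sum_w r_w$. Make the variables after $X$ constant. Call the result $Q_C$.

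Let $T$ be ancestral with last element $X$. If $C\not\subseteq T$, then $X$ is independent of $T-X$ under $Q_C$. If $C\subseteq T$, then all the $r_w$ are in the conditioning set of (1), so the truth of (1) is unchanged. Hence (1) can fail only when $c(T)=C$, and it does fail for $S(C)$. So $Q_C$ violates exactly one statement of C-LMP, and every sufficient sublist must contain that statement.

Now take any d-separation. Under $Q_C$ we may restrict it to $V_X$, and it remains a d-separation by Fact 1(a). Let $T$ be the set of ancestors of its restricted support. If $X\notin T$ or $c(T)\ne C$, the chain rule and (1) factorize $Q_C(T)$ over cliques of the augmented graph of $T$. Such a factorization implies all CIs given by separation in that graph (Lauritzen 1996, Prop. 3.8), so the statement holds. Each d-separation therefore fails for at most one $Q_C$ per $X$, which gives the factor $n$.

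(b) Take bidirected cliques $\{Z_1,\dots,Z_k\}$ and $\{Y_1,\dots,Y_k,X\}$, with edges $Z_i\to Y_i$. For $I\subsetneq[k]$, define a distribution as follows. Let $F,Y_1,\dots,Y_k$ be independent fair bits. Set $Z_i=0$ for $i\in I$ and $Z_i=F$ otherwise. Set $X=F+\sum_{i\in I}Y_i \pmod 2$. This violates the d-separation $X\perp Z_{[k]\setminus I}\mid Y_I,Z_I$.

Consider any d-separation, and let $J$ index the $Y_i$ in its support. By Fact 1(a), one side lies in $Y_J+X$, the other lies in $Z_{[k]\setminus J}$, and the conditioning set contains $Z_J$. If $I\not\subseteq J$, then $(Y_J,X)$ is independent of all the $Z_i$ jointly, so the statement holds. If $I\subsetneq J$, the conditioning set determines all the $Z_i$, so it holds again. Thus each $I$ needs its own statement. ∎

### B.2 Section 4 Proofs

**Proof of Lemma 2.** Suppose $c(W)\subseteq C_i$. If $v_i$ were in $c(W)$, it would be a sink of $c(W)$ and would lie in $W$. So $v_i\notin c(W)$, and $c(W)\subseteq C_{i+1}$ by connectedness. If the route cannot be continued, all sinks of its last set lie in $W$. That set is then contained in $c(W)$. ∎

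**Proof of Theorem 4(a).** The essential constraints follow from (2). For the converse, we use induction on $X$. We may assume that $V=V_X$ and that the margin on $V-X$ is nested Markov.

*Step 1: averaging operators.* If $R\ni X$ is reachable, then $R-X$ is reachable in $G_{V-X}$. Write $\bar q_R$ for the kernel of $R-X$. For a sink $v\ne X$ of $R$, define
$$\mathsf E_{R,v}\,g=\sum_v\frac{\bar q_R}{\bar q_{R-v}}\,g.$$
By (2), the weights equal $q_K/\sum_vq_K$, where $K$ is the c-component of $v$ in $R-X$. So they are positive, they sum to one, and they depend only on $\mathrm{Pa}(K)$. The operator is determined by $K$ and $v$.

Consider a kernel $\bar q_R\varphi$ with $\sum_X\varphi=1$. Summing a sink $v\ne X$ gives $\bar q_{R-v}\,\mathsf E_{R,v}\varphi$. Fixing a vertex $v$ outside the c-component of $X$ gives $\bar q_{R-v}\,\varphi$, because the divisor is computed from $\bar q_R$ alone. Hence a route produces the kernels $\bar q_{C_i}\varphi_i$, where
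$$\varphi_0=P(X\mid V-X),\qquad\varphi_{i+1}=\mathsf E_{C_i,v_i}\varphi_i.$$

*Step 2: all routes that end at $C$ give the same function $\varphi_C$, and it depends only on $\mathrm{Pa}(C)$.* We use downward induction on $C$. Let $\psi_\rho$ be the function given by a route $\rho$ that ends at $C$.

Fix a value $z$ of $\mathrm{Pa}(C)$. Let $\mu$ be the maximum of $\psi_\rho(z,y)$ over all such routes and all values $y$ of the other variables. Put
$$M_\rho=\{y:\psi_\rho(z,y)=\mu\}.$$
Choose a route $\rho^*$ for which $M^*=M_{\rho^*}$ has the most elements. Let $N$ be the set of variables on which the indicator of $M^*$ depends, and put $W=C\cup N$.

The route $\rho^*$ avoids $W$. This is trivial if it has no steps. Otherwise, let its last step remove $v$ from $C'$. By induction, $\psi_{\rho^*}$ depends only on $\mathrm{Pa}(C')-v$, and this set contains none of the removed sinks. Lemma 2 and (C2) now give $c(W)=C$.

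**Claim.** Every route $\rho$ that avoids $W$ and ends at $C$ has $M_\rho=M^*$.

The claim is trivial if $C=C_0$. Otherwise, let $D\supsetneq C$ lie on a route that avoids $W$. The function $\varphi_D$ does not depend on how $D$ was reached. So each continuation from $D$ to $C$ that avoids $W$ has a well-defined set $M$. Call the continuation *good* if $M=M^*$. We show by induction on $|D|$ that either all these continuations are good or none is. The case $D=C_0$ proves the claim.

Write $D_u$ for the c-component of $X$ in $D-u$. Continuations that start with the same vertex $u$ have the same status, either by induction or because $D_u=C$. So, for different first vertices $u$ and $v$, it suffices to find one continuation of each kind with the same status.

We may assume that $v$ is no farther from $X$ than $u$ along bidirected paths in $D$. Then $v\in D_u$. Removing $u$ and then $v$ leads to the c-component of $X$ in $D-u-v$. Since $\mathsf E_{D_u,v}=\mathsf E_{D-u,v}$, the resulting function is
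$$\sum_{u,v}\frac{\bar q_D}{\bar q_{D-u-v}}\,\varphi_D=\mathsf E_{D-v,u}\,\mathsf E_{D,v}\,\varphi_D. \tag{4}$$
There are three cases.

- If $u\in D_v$, removing $v$ and then $u$ gives the same set and the same function.
- If $u\notin D_v$ and $D_v\ne C$, both $(v)$ and $(u,v)$ lead to $D_v$, with the function $\varphi_{D_v}$.
- If $D_v=C$, both $(v)$ and $(u,v)$ are full continuations. Let their sets be $M_1$ and $M_2$. We have $u\notin\mathrm{Pa}(C)$, and the weights in (4) are positive. So $M_2$ consists of the points that stay in $M_1$ under every change of $u$. If $M_1=M^*$, then $M_2=M^*$ because $u\notin N$. If $M_2=M^*$, then $M_1\supseteq M^*$, and $M_1=M^*$ by the choice of $\rho^*$.

This proves the claim.

Suppose $N\ne\emptyset$. Then $W$ is constrained, so an essential set $E$ covers it. Choose $Y\in W\setminus\mathrm{bl}(E)$. Since $C\subseteq c(E)$, we have $Y\in N$.

The route chosen for $E$ avoids $W$. By the essential constraint, its function depends only on $\mathrm{bl}(E)$. Continue this route to $C$ using Lemma 2. All further weights also depend only on $\mathrm{bl}(E)$, so the final function does not depend on $Y$. By the claim its set $M$ is $M^*$, whose indicator does depend on $Y$. This is a contradiction.

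Hence $N=\emptyset$ and $W=C$. The set $M^*$ is nonempty, so it contains every $y$. Every route ending at $C$ avoids $W$. By the claim, $\psi_\rho(z,y)=\mu$ for all $\rho$ and $y$. Since $z$ was arbitrary, Step 2 follows.

*Step 3: factorization.* For a set $D$ on a route, put $q_D=\bar q_D\varphi_D$. This kernel depends only on $\mathrm{Pa}(D)$. We show by induction along any fixing sequence that, while $X\in R$, the c-component $D$ of $X$ in $R$ lies on a route and the kernel is $\bar q_R\varphi_D$. This is the factorization (2).

Fixing a vertex outside $D$ preserves this form, by Step 1. Now let $v\in D$ be fixed. No proper descendant of $v$ in $G_R$ lies in $\mathrm{Pa}(D)$. Summing these descendants out leaves $\bar q_{R'}\varphi_D$, where $v$ is a sink of the remaining set $R'$. This function is $q_D$ times factors that do not involve $v$. So the conditional distribution of $v$ given $R'-v$ is $q_D/\sum_vq_D$. It depends only on $\mathrm{Pa}(D)$, and hence equals the divisor used to fix $v$.

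Fixing $v$ therefore replaces the factor $q_D$ by $\sum_vq_D$. If $v\ne X$, the new kernel is $\bar q_{R-v}\,\mathsf E_{D,v}\varphi_D=\bar q_{R-v}\,\varphi_{D_v}$, as required. If $v=X$, the new kernel is $\bar q_R$, and (2) continues to hold by the assumption on $V-X$. ∎

**Proof of Theorem 4(b) and (c).** Apply a sequence of operations to $P_W$. At each stage the kernel is either uniform or proportional to $1+\frac12\prod_{w\in W}x_w$. In the second case we say that $W$ *survives*. A direct computation gives three rules:

- Removing $v\notin W$ preserves survival.
- Summing $v\in W$ ends survival.
- Fixing $v\in W$, with c-component $D$ in $R$, preserves survival exactly when $W\cap R\not\subseteq\mathrm{Pa}(D)$.

Thus $P_W$ violates a generalized CI exactly when $W$ survives all its operations and
$$W\subseteq A\cup B\cup Z,\qquad W\cap A\ne\emptyset,\qquad W\cap B\ne\emptyset. \tag{5}$$

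For the essential constraint of $E$, this means that $W$ has the same last element as $E$, the route avoids $W$, and $W\not\subseteq\mathrm{bl}(E)$. So $P_E$ is not nested Markov. By Lemma 2, every such $W$ is constrained. Part (a) therefore shows that $P_W$ is nested Markov whenever $W$ is unconstrained.

Fix a sound generalized CI and a variable $X$. We construct at most $n$ sets that together cover every $W$ with last element $X$ for which $P_W$ violates this CI.

Consider each stage $t$ at which $X$ is still present. There are at most $n$ such stages. Let $D_t$ be the current c-component of $X$. Let $U_t$ be $V_X$ without the vertices that have so far been removed while lying in the c-component of $X$. Then
$$c(U_t)\subseteq D_t.$$
Indeed, suppose some vertex of $c(U_t)$ has been removed, and take the first. At that time it lay in the c-component of $X$ and had no child there. So it is a sink of $c(U_t)$ and lies in $U_t$, contrary to the definition of $U_t$.

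Now let $P_W$ violate the CI, where $W$ has last element $X$.

*Case 1: some operation removes an element of $W$ lying in the c-component of $X$.* Let $t$ be the stage just before the first such operation. Then $W\subseteq U_t$. Survival gives $W\not\subseteq\mathrm{Pa}(D_t)$. So $U_t$ covers $W$.

*Case 2: there is no such operation.* Let $t$ be the final stage, and put $U=U_t\cap(A\cup B\cup Z)$. Then $W\subseteq U$. Suppose $W\subseteq\mathrm{bl}(U)$, and put $W'=W\cup(U\cap c(U))$. This set contains the sinks of $c(U)$, so $c(W')=c(U)$ and $W'$ is unconstrained. The added elements are never removed, so $W'$ survives and satisfies (5). Thus the nested Markov distribution $P_{W'}$ violates a sound constraint, which is impossible. So $U$ covers $W$.

We have used one set per stage. By Lemma 1(c), a sound generalized CI is therefore violated by at most $n^2$ of the distributions $P_E$. This proves (b).

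For (c), both operations commute with $\otimes$. So a generalized CI holds in a product exactly when it holds in both factors. By part (a), the same is true of the nested Markov property. There are finitely many unsound generalized CIs. For each, choose a nested Markov distribution that violates it, and let $P_0$ be the product of these distributions. The proof of Theorem 2(c) now applies, with $n^2$ in place of $n$. ∎

### B.3 Section 5 Proofs

**Proof of Proposition 2.** Throughout Prune we have $\mathrm{Pa}(C)\subseteq W\subseteq U$, so $c(W)=C$. By Lemma 1(a) and (C1), every tight subset of $U$ with core $C$ stays inside $W$. At termination, $W$ is tight unless $W=\mathrm{Pa}(C)$. So Prune returns the largest tight subset of $U$ with core $C$, if there is one.

For the ordinary core, $S(C)$ contains every set with core $C$. There are at most $n$ rounds. Each computes at most $n$ blankets, in time $O(n+m)$ each.

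For the nested core, let $W$ be tight with core $C$. Take a route that avoids $W$ and ends at $C$. If it has no steps, put $U=V_X$. Otherwise, let its last step remove $v$ from $C'$, and put $U=\mathrm{Pa}(C')-v$. The route avoids $U$, so $c(U)=C$. Also $W\subseteq U$, since otherwise $W\cup C'$ would cover $W$ and have the larger core $C'$.

It therefore suffices to find all steps $(C',v)$ by graph search, run Prune on the corresponding sets $U$ and on each $V_X$, and keep the maximal outputs for each core. Nested cores can be computed in polynomial time by Lemma 2. ∎

**Proof of Theorem 5.** Take a 3-CNF formula with at most $k$ variables and at most $k$ clauses, where $k$ is large. Add $k$ fresh variables $z$, each with the clause $z\vee\neg z$. Build $G$ as follows.

- There are vertices $X$ and $Y$, and one vertex $\ell$ for each literal, with $\ell\leftrightarrow X$.
- Each clause has a bidirected path, its *leg*, attached to $X$.
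- Starting from $X$, a leg first has one vertex for each literal of its clause. This vertex is a parent of that literal.
- The leg then has one vertex for each variable, in the same order on all legs. This vertex is a parent of both literals of that variable.
- $Y$ is a parent of the far end of every leg.

Order $Y$ first, then the legs, then the literals, then $X$. We have $n\le16k^2$. For $W\ni X$, the literals in $c(W)$ are exactly those in $W$. Moreover, $Y\in\mathrm{bl}(W)$ exactly when some leg lies entirely in $\mathrm{An}(W)$.

*Suppose the formula is satisfiable.* Take $2^k$ satisfying assignments that differ on the fresh variables. For each assignment $\alpha$, let $W_\alpha$ consist of $X$, $Y$ and the false literals. Every clause has a true literal, so no leg lies in $\mathrm{An}(W_\alpha)$. Thus $W_\alpha$ is constrained.

Suppose $U$ contains two of these sets. Then it contains a literal of every variable and both literals of some fresh variable $z$. So the leg of $z\vee\neg z$ lies in $\mathrm{An}(U)$, and $U$ covers neither set. By Lemma 1(b), $e(G)\ge2^k\ge2^{\sqrt n/4}$.

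*Suppose the formula is unsatisfiable.* A core without $X$ is a single vertex or a subpath of a leg. So at most $n^2$ essential sets omit $X$. By Lemma 1(c), it suffices to cover the constrained sets $W\ni X$ with $n^2+n$ sets.

First suppose $W\setminus\mathrm{bl}(W)$ contains a leg vertex $w$. Then $W$ contains no child of $w$, and some vertex $v$ between $X$ and $w$ is not in $\mathrm{An}(W)$. The ancestral set $V\setminus(\mathrm{De}(v)\cup\mathrm{Ch}(w))$ covers $W$. There are at most $n^2$ such sets.

Otherwise $W\setminus\mathrm{bl}(W)=\{Y\}$, and no leg lies in $\mathrm{An}(W)$. If $W$ contained a literal of every variable, the literals outside $W$ would be consistent and would meet every clause. This is impossible. Let $i$ be the last variable with neither literal in $W$.

No leg vertex for $i$ lies in $W$. Such a vertex would lie in $\mathrm{bl}(W)$ and have no child in $c(W)$, so it would lie in $c(W)$. By the choice of $i$, its whole leg would then lie in $\mathrm{An}(W)$.

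Hence $W$ is covered by the ancestral set obtained from $V$ by deleting the two literals of $i$ and all leg vertices for $i$. There are at most $n$ such sets. In total, $e(G)\le3n^2$.

Finally, suppose an algorithm outputs a complete list in time polynomial in $n$ and the optimal length. On unsatisfiable formulas it halts within a fixed polynomial time, by Theorem 1. On satisfiable formulas it must write at least $2^k/n$ statements, by Theorem 2(a). Running it with a clock therefore decides satisfiability. ∎
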